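# The Small-Noise Limit of Band-Limited Distributed Average Tracking under Delay and Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a network can track the average of noisy references under an input delay $\tau$ and independent Bernoulli link drops with rates in $(0,1)$. The references are independent stationary Gaussian signals of bandwidth $\Omega<\pi$, and the agents know them only through white noise of level $\sigma$. As $\sigma\to0$, the least mean-square error over all algorithms is of exact order $\sigma^{2\gamma}(\log 1/\sigma)^{\ell-3/2}$, where
$$\gamma=\frac2\pi\arctan\Big(\frac{1-\sqrt\rho}{1+\sqrt\rho}\cot\frac\Omega2\Big).$$
Here $\rho$ is the largest probability that a whole cut fails in one step, and $\ell$ is the length of a longest nested chain of such cuts. Asymptotically, the delay multiplies the error by $\rho^{-\tau}$. Although the references have no finite-order model, the optimum is attained within a factor $1+o(1)$ by a linear algorithm whose packets carry a number of scalars independent of $\sigma$ and $\tau$, plus time stamps and acknowledgments. Linear multi-stage consensus filters whose coefficients do not depend on the drops cannot do this. Their error stays bounded away from zero for each fixed number of stages, and on a bridgeless graph their exponent is smaller than $\gamma$ for any number of stages.

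## I. Introduction

In distributed average tracking (DAT), every agent must follow the average of signals that are measured at different places. Delay and packet drops force the agents to act on old data. Old data must be extrapolated, and extrapolation amplifies noise. This paper asks how large the resulting error must be, and how much communication is needed to reach that limit.

A survey of DAT is given in [2]. Cascades of consensus filters, whose bias decreases with the number of stages, were introduced in [3] and accelerated in [4]. For band-limited references, Van Scoy, Freeman and Lynch [5] obtain small errors by placing a predictive filter before a cascade. Chen, Chen, Guo, Hua and Chen [1] combine a Kalman filter, a predictor and an $n$-stage cascade to handle noise, input delay and packet drops together. They prove that the expected error decays geometrically in $n$, and describe a trade-off between accuracy and communication.

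The closest limit theorem is due to Dana, Gupta, Hespanha, Hassibi and Murray [6]. For a finite-order Gauss–Markov source, they express the optimal estimation error through the latency of the network and identify the maximal cut-failure probability as the stability threshold. Their encoder transmits the whole state estimate. A similar latency argument is applied to averaging in open networks in [7]. For several sensors observing one process, limited packets do not in general achieve the performance of unlimited ones [8]. Without a network, the one-step prediction error of a band-limited signal in small noise has the classical order $\sigma^{2(1-\Omega/\pi)}$; see [9].

Two features of [1] leave room for improvement. Its theorem controls the mean of the error but not its second moment. Also, its filter and predictor are given the exact input that drives each reference. The second moment cannot vanish at a fixed noise level, since no agent knows the latest process noise. The question is therefore how fast it can vanish with the noise, when the motion of the references must be inferred from the measurements.

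This paper answers that question for band-limited Gaussian references.

- Theorem 1 gives the exact order of the optimal error. Packet drops change the exponent of $\sigma$, whereas the delay changes only a constant.
- Theorem 2 attains the optimum asymptotically with a fixed number of linear scalars per packet, plus a header that is independent of the measurements. Higher accuracy thus requires no additional scalars. The encoder of [6] does not give this, because the state of a band-limited source is infinite-dimensional.
- Theorem 3 gives two lower bounds for linear cascades with drop-independent coefficients, which is the architecture of [1].

Section II collects preliminaries and Section III states the problem. The algorithm is constructed in Section IV, and the theorems are proved in Section V. Section VI evaluates the formulas on small networks, and Section VII concludes.

## II. Preliminaries

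### A. Notation

Logarithms are natural unless indicated. The noise level $\sigma$ is taken sufficiently small, and $\Lambda=\log(1/\sigma)$. The letters $c,C$ denote positive constants, which may change from line to line and depend on neither $\sigma$ nor time. The relation $a\asymp b$ means $cb\le a\le Cb$. By convention, $0^0=1$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes. In step $k$, edge $e$ works in both directions if $\theta_e(k)=1$ and in neither if $\theta_e(k)=0$. These variables are independent, with $\mathbb P(\theta_e(k)=0)=p_e\in(0,1)$ and $q_e=1-p_e$.

For a nonempty proper subset $S\subset\mathcal V$, let $\partial S$ be the set of edges leaving $S$, and put
$$\rho(S)=\prod_{e\in\partial S}p_e,\qquad \rho=\max_S\rho(S),\qquad \bar\rho=\max_S\Big(1+\sum_{e\in\partial S}\frac{q_e}{p_e}\Big)^{-1}.$$
Since $1/\rho(S)=\prod_{e\in\partial S}(1+q_e/p_e)$, one has $\bar\rho\ge\rho$. The inequality is strict if $\mathcal G$ has no bridge. A set $S$ is *critical* if $\rho(S)=\rho$. Let $\ell$ be the largest number of sets in a strictly increasing chain of critical sets.

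A *flood* from $j$ starts with $S_0^j=\{j\}$. In each step, it adds every node joined to the current set by a working edge. Write $S_t^j$ for the set after $t$ steps, and
$$Q(t)=\sum_{i,j}\mathbb P(i\notin S_t^j).$$

### C. Stationary Gaussian Sequences

A spectral density $F$ corresponds to the covariances $\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)e^{\mathrm ik\omega}d\omega$. Three classical facts are used.

**(F1)** (Szegő–Kolmogorov [12].) Let $z$ be a real, centered, stationary Gaussian sequence with $\log F$ bounded. Then $z(k)=\sum_{t\ge0}H_t\varepsilon(k-t)$, where the *innovations* $\varepsilon(k)$ are independent standard normal variables. For every $k$, the families $(z(l))_{l\le k}$ and $(\varepsilon(l))_{l\le k}$ have the same closed linear span. With $H(\zeta)=\sum_tH_t\zeta^t$, the function $\log|H|$ is the Poisson integral of $\frac12\log F$ in the unit disc.

**(F2)** (Szegő [12].) Let $f$ be a bounded spectral density, and let $\{f=a\}$ have measure zero. The fraction of eigenvalues above $a$ of the covariance matrix of $K$ consecutive samples tends to $|\{f>a\}|/2\pi$ as $K\to\infty$.

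**(F3)** (Shannon [13].) If $X\in\mathbb R^m$ is Gaussian with covariance at least $a\mathbf I$, then every estimate $\hat X$ satisfies $\mathbb E\|X-\hat X\|^2\ge ma\,e^{-2I(X;\hat X)/m}$, where $I$ is mutual information.

## III. Problem Description

Agent $i$ has the dynamics
$$x_i(k+1)=x_i(k)+u_i(k-\tau),\qquad k\ge0,\tag{1}$$
with arbitrary fixed initial conditions. Its reference and measurement are
$$r_i(k)=s_i(k)+w_i(k-1),\qquad z_i(k)=r_i(k)+\vartheta_i(k).\tag{2}$$

**Assumption 1.** The sequences $s_i,w_i,\vartheta_i$ are centered, stationary and Gaussian. They are independent of one another and of the drops. Moreover:

(i) every $s_i$ has spectral density $f$, where $0<f_0\le f\le f_1$ on $[-\Omega,\Omega]$, $f=0$ elsewhere, and $0<\Omega<\pi$;

(ii) $w_i$ and $\vartheta_i$ are white with variances $\phi\sigma^2$ and $\psi\sigma^2$, where $\phi,\psi>0$ are fixed.

This is the model $r_i(k+1)=r_i(k)+v_i(k)+w_i(k)$ of [1] with $v_i(k)=s_i(k+1)-r_i(k)$, and it satisfies the assumption made there. The input $v_i$ is not given to the agents.

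In step $k$, agent $i$ knows its state, its past inputs and its record $z_i(l)$, $-\infty<l\le k$. The local filters are thus in steady state. The agent sends a packet, receives the packets on its working edges, and then chooses $u_i(k)$. An *algorithm* is any measurable rule for these choices, with packets of any size. With $\bar r=\frac1N\sum_jr_j$, its error is
$$J=\limsup_{k\to\infty}\frac1N\sum_i\mathbb E|x_i(k)-\bar r(k)|^2 .$$
Let $J^*$ be the infimum of $J$ over all algorithms.

**Definition 1.** An algorithm is *drop-blind with $n$ stages* if it has the following form. Agent $i$ broadcasts $\xi_i(k)\in\mathbb R^n$. From an edge $e=(i,j)$, with a fixed orientation, the two endpoints obtain only
$$y_e(k)=\theta_e(k)\,\delta_e(k),\qquad \delta_e(k)=\xi_i(k)-\xi_j(k).$$
The variables $\xi_i(k)$ and $u_i(k)$ are square-integrable affine functions of the agent's measurements and of the $y_e$ obtained so far. The coefficients are deterministic, but may depend on $i$, $k$, $\sigma$ and the network.

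The cascade of [1] has this form, with the $n$ predicted stage states as $\xi_i$ and the last stage as $x_i$, except that it also uses $v_i$. That additional information is covered by Theorem 3(ii).

The objective is to determine $J^*$ as $\sigma\to0$, and to attain it with packets of fixed dimension.

## IV. Algorithm Design

Throughout, $K=k+\tau+1$. If agent $i$ computes a value $\hat x_i$ in step $k$, then the input
$$u_i(k)=\hat x_i-x_i(k)-\sum_{l=1}^{\tau}u_i(k-l)\tag{3}$$
gives $x_i(K)=\hat x_i$. The agent takes $\hat x_i=\frac1N\sum_j\hat r_{ij}$, where $\hat r_{ij}$ is a prediction of $r_j(K)$. The $N$ sources are handled in parallel, so one source $j$ is fixed below.

Apply (F1) to $z_j$, whose spectral density is $f+(\phi+\psi)\sigma^2$, and write $\varepsilon=\varepsilon_j$. Define
$$\gamma(x)=\frac2\pi\arctan\Big(\frac{1-\sqrt x}{1+\sqrt x}\cot\frac\Omega2\Big),\qquad \gamma=\gamma(\rho),\qquad \beta=\sqrt\rho,\qquad W=\frac{4\Lambda}{\log(1/\rho)}.$$
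Put $h_t=\sigma^{-\gamma}\beta^tH_t$ and $\hat h(\omega)=\sum_th_te^{\mathrm i\omega t}$. The real smooth function
$$h(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat h(\omega)e^{-\mathrm i\omega t}d\omega$$
interpolates the sequence $h_t$. It will be shown to vary slowly. The effect of a long run of innovations can therefore be summarized by a few of the *moments*
$$\mu_d(b,k)=\sum_{m=1}^{k-b}\beta^m\frac{m^d}{d!}\,\varepsilon(b+m),\qquad d=0,1,\dots\tag{4}$$

The algorithm has positive integer parameters $n_1,n_2,n_3,R$, which are fixed in the proof of Theorem 2.

**Acknowledged messages.** The source creates messages $0,1,2,\dots$ at times $0=t_0<t_1<\cdots$. Each agent stores all messages it receives. It repeatedly broadcasts the newest one, with a list of the agents known to hold it. An agent adds itself to this list and merges lists that belong to the same message. The next message is created at the start of the first step at which the source's list is $\mathcal V$. This is a standard flood with feedback [14]. The gaps $g_m=t_m-t_{m-1}$ are independent, identically distributed, and at least $2$.

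**Raw part.** Message $m$ carries the $n_1$ oldest unsent innovations among $\varepsilon(1),\dots,\varepsilon(t_m)$, or all of them if there are fewer. It is *complete* if none remains unsent. In particular, message $0$ is complete. The *base* $b_m$ and the *cost* $\Gamma_m$ of the message are
$$(b_m,\Gamma_m)=\begin{cases}(t_m,\,0),&\text{if message $m$ is complete},\\ (b_{m-1},\,\Gamma_{m-1}+\log g_m),&\text{otherwise.}\end{cases}$$

**Moment part.** An incomplete message has *level* $\lfloor\log_2\Gamma_m\rfloor$. If it is the $a$th message with its base and level, it also carries
$$\mu_d(b_m,t_m),\qquad (a-1)n_2\le d<an_2 .$$
The list of moments thus restarts at order zero whenever the cost reaches a new power of two.

**Snapshots.** At every time $k\in[t_m,t_{m+1})$, the source also issues the time-stamped *snapshot* $(\mu_d(b_m,k))_{d<n_3}$. Each agent forwards the newest snapshot it holds.

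**Prediction.** Suppose that in step $k$ the newest snapshot held by agent $i$ dates from time $k'$. Its newest message is then the message $m$ with $t_m\le k'<t_{m+1}$, and it holds all earlier ones. Put $b=b_m$ and $\Gamma=\Gamma_m$. The agent knows $\varepsilon(1),\dots,\varepsilon(b)$, and it computes
$$\hat r_{ij}=\sum_{l=1}^{b}H_{K-l}\varepsilon(l)+\sigma^\gamma\beta^{-(K-b)}\sum_{d<D}(-1)^dh^{(d)}(K-b)\,\mu_d(b,k_d).\tag{5}$$
The moments in (5) are selected as follows.

- **(A)** If $k-b>W$, none is used, so $D=0$.
- **(B)** If $k-b\le W$ and $\Gamma<R\log W$, the snapshot is used, so $D=n_3$ and $k_d=k'$.
- **(C)** If $k-b\le W$ and $\Gamma\ge R\log W$, all moments in the messages of base $b$ and level $\lfloor\log_2\Gamma\rfloor-1$ are used. Here $k_d$ is the creation time of the message that carries order $d$.

An agent that has not yet heard from $j$ sets $\hat r_{ij}=0$.

Each agent broadcasts one packet per step. The packet contains at most $n=N(n_1+n_2+n_3)$ scalars, which are linear in the measurements once the drops are fixed. Its header consists of $2N$ time stamps and $N$ lists of agents, and depends on the drops only.

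The moment part is aimed at long outages that are interrupted by a few successful steps. There are many ways to place the interruptions, so such outages are far more likely than unbroken ones, yet they let little raw data through. The cost $\Gamma$ measures this excess probability, and the moments reduce the error at a faster rate.

## V. Convergence Analysis

Assumption 1 is in force throughout this section. The first lemma adapts the latency argument of [6], [7].

Extend the drops independently to negative times. Let $k_{ij}$ be the largest $l\le k$ such that a flood from $j$ using steps $l,\dots,k$ reaches $i$. Define
$$x_i^*(K)=\frac1N\sum_j\sum_{l\le k_{ij}}H_{K-l}\,\varepsilon_j(l).$$

**Lemma 1.** One has
$$N^3J^*=N^2\Big(\sum_{t\le\tau}H_t^2-\psi\sigma^2\Big)+\sum_{t>\tau}H_t^2\,Q(t-\tau),\tag{6}$$
and every algorithm satisfies
$$J=J^*+\limsup_{K\to\infty}\frac1N\sum_i\mathbb E|x_i(K)-x_i^*(K)|^2.\tag{7}$$

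*Proof.* Fix the drops. By induction on $k$, everything agent $i$ knows at the end of step $k$ is a function of the measurements $z_j(l)$ with $l\le k_{ij}$. By (1), so is $x_i(K)$.

The variable $\vartheta_j(K)$ is independent of these measurements and of $r_j(K)$. By (F1), the conditional mean of $\bar r(K)$ is therefore $x_i^*(K)$, and its conditional variance is
$$\frac1{N^2}\sum_j\Big(\sum_{k_{ij}<l\le K}H_{K-l}^2-\psi\sigma^2\Big).$$
For $l\le k$ and $t=K-l$, one has $\mathbb P(k_{ij}<l)=\mathbb P(i\notin S^j_{t-\tau})$. Averaging over the drops and over $i$, and using orthogonality, gives (7) with $J^*$ replaced by the value in (6).

That value is attained. Let the agents flood their complete records and apply (3) with $\hat x_i=x_i^*(K)$ when all $k_{ij}\ge0$, and with $\hat x_i=0$ otherwise. The probability of the second case tends to zero, and the variance of $x_i^*(K)$ given the drops is bounded. ∎

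The exponential rate in the next lemma appears in [6]. The polynomial factor is also needed here.

**Lemma 2.** There is $A>0$ such that $Q(t)\sim A\,t^{\ell-1}\rho^t$ as $t\to\infty$.

*Proof.* A flood is an increasing Markov chain that stays at $S$ with probability $\rho(S)$. Consider a sequence $\{j\}=B_0\subsetneq\cdots\subsetneq B_m\ne\mathcal V$. The probability that exactly these sets have been visited by time $t$ is the product of the $m$ jump probabilities and the coefficient of $y^{t-m}$ in
$$\prod_{a=0}^m(1-\rho(B_a)y)^{-1}.$$
If exactly $\ell'\ge1$ of the sets are critical, this coefficient is asymptotic to a positive multiple of $t^{\ell'-1}\rho^t$. If none is critical, it is $o(\rho^t)$. Now $Q(t)$ is the finite sum of these probabilities with weights $N-|B_m|$, and always $\ell'\le\ell$.

It remains to show that $\ell'=\ell$ occurs with positive jump probabilities. A critical set is connected. Otherwise it would split into two parts $S',S''$ with no edge between them, giving $\rho(S)=\rho(S')\rho(S'')<\rho(S')$. A longest critical chain can therefore be traversed from a node of its smallest set by adding one adjacent node at a time. Each such jump has positive probability because $0<p_e<1$. ∎

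**Lemma 3.** Let $h_t$ be defined as in Section IV, with any fixed number in $(0,1)$ in the role of $\rho$. Then
$$c\,e^{-C\Lambda\omega^2}\le|\hat h(\omega)|\le C\,e^{-c\Lambda\omega^2}\quad(|\omega|\le\pi),\qquad \sum_th_t^2\asymp\Lambda^{-1/2}.\tag{8}$$
The constants in the exponents depend only on $\rho$ and $\Omega$. Moreover, there is $t_*>0$, independent of $\sigma$, such that
$$\sum_th_t^2\exp\big(2|t-t_*\Lambda|/\sqrt\Lambda\big)\le C.\tag{9}$$

*Proof.* Let $U$ be the harmonic measure of the band:
$$U(xe^{\mathrm i\omega})=\frac1{2\pi}\int_{-\Omega}^{\Omega}P_x(\omega-y)\,dy,\qquad P_x(y)=\frac{1-x^2}{1-2x\cos y+x^2}.$$
The spectral density of $z_j$ is of order $1$ on the band and of order $\sigma^2$ outside it. By (F1), uniformly in the disc,
$$|H(\zeta)|\asymp\sigma^{1-U(\zeta)}.\tag{10}$$
Direct integration gives $U(x)=\frac2\pi\arctan\big(\frac{1+x}{1-x}\tan\frac\Omega2\big)$ for $0\le x<1$. Hence $\gamma=1-U(\beta)$.

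The derivative of $U(xe^{\mathrm i\omega})$ in $\omega$ is $(P_x(\omega+\Omega)-P_x(\omega-\Omega))/2\pi$. For fixed $x\in(0,1)$, this equals $-\sin\omega$ times a positive continuous function of $\omega$. Consequently
$$U(x)-U(xe^{\mathrm i\omega})\asymp\omega^2\qquad(|\omega|\le\pi).$$
Since $\hat h(\omega)=\sigma^{-\gamma}H(\beta e^{\mathrm i\omega})$, (8) follows from (10) and Parseval's identity.

Put $t_*=\beta U'(\beta)$. On each circle, $U$ is largest on the positive axis. Parseval's identity on the circle of radius $\beta e^y$ therefore gives, for small $|y|$,
$$\sum_th_t^2e^{2yt}\le Ce^{2\Lambda(U(\beta e^y)-U(\beta))}\le Ce^{2\Lambda t_*y+C\Lambda y^2}.$$
Taking $y=\pm\Lambda^{-1/2}$ proves (9). ∎

These lemmas determine the limit for all algorithms.

**Theorem 1.** Under Assumption 1, for a fixed network and a fixed delay,
$$J^*\asymp\sigma^{2\gamma(\rho)}\,(\log1/\sigma)^{\ell-3/2}\qquad(\sigma\to0).$$
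The ratio of $J^*$ at delay $\tau$ to $J^*$ at delay $0$ tends to $\rho^{-\tau}$.

*Proof.* Substitute $H_t^2=\sigma^{2\gamma}\rho^{-t}h_t^2$ into (6). By Lemma 2, the weight multiplying $\sigma^{2\gamma}h_t^2$ is at most $C(1+t)^{\ell-1}$ for all $t$. Uniformly for $|t-t_*\Lambda|\le\Lambda^{2/3}$, it equals $(A+o(1))\rho^{-\tau}(t_*\Lambda)^{\ell-1}$.

By (9), the other values of $t$ contribute $\sigma^{2\gamma}O(\Lambda^{-a})$ for every $a>0$. The same holds for the term $\psi\sigma^2$, since $\gamma<1$. Thus
$$J^*\sim AN^{-3}\rho^{-\tau}(t_*\Lambda)^{\ell-1}\sigma^{2\gamma}\sum_th_t^2 .$$
The last sum does not depend on $\tau$, and (8) gives its order. ∎

For comparison, suppose that no packet is ever dropped. Then (6) has finitely many terms, and (10) with Cauchy's estimate on small circles gives $J^*=\sigma^{2(1-\Omega/\pi)+o(1)}$. Packet drops thus move the point at which the harmonic measure of the band is evaluated from $0$ to $\sqrt\rho$.

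The next lemma bounds the error of the moment expansion in (5).

**Lemma 4.** There is $C_0\ge1$, depending only on $\rho$ and $\Omega$, with the following property. Let $1\le D\le W/(4C_0)$, let $b\le k_0,\dots,k_{D-1}\le k'<K$ be fixed times, and put $L=K-b$ and $Y=\min_dk_d-b$. Then
$$\mathbb E\Big|\sum_{l=b+1}^{k'}H_{K-l}\varepsilon(l)-\sigma^\gamma\beta^{-L}\sum_{d<D}(-1)^dh^{(d)}(L)\mu_d(b,k_d)\Big|^2\le C\sigma^{2\gamma}\rho^{-L}\Big[\Big(\frac{C_0D}W\Big)^D+\beta^Y\Big].$$
If every $k_d$ equals $k'$, the term $\beta^Y$ may be omitted.

*Proof.* By (8),
$$\|h^{(d)}\|_\infty\le C\max_\omega|\omega|^de^{-c\Lambda\omega^2}\le C\Big(\frac d{c\Lambda}\Big)^{d/2}.$$
Also $m^d/d!\le y^{-d}e^{ym}$, where $y=\frac12\log(1/\beta)$. For a suitable $C_0$ and all $d\ge0$, $m\ge1$, it follows that
$$\beta^m\frac{m^d}{d!}\|h^{(d)}\|_\infty\le C\beta^{m/2}\Big(\frac{C_0d}W\Big)^{d/2}.\tag{11}$$

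For $m\le k'-b$, one has $H_{L-m}=\sigma^\gamma\beta^{-L}\beta^mh(L-m)$. Consider the coefficient of $\varepsilon(b+m)$ in the difference, divided by $\sigma^\gamma\beta^{-L}$.

For $m\le Y$, it is $\beta^m$ times the Taylor remainder of order $D$ of $h(L-m)$ about $L$. By (11), its modulus is at most $C\beta^{m/2}(C_0D/W)^{D/2}$.

For $m>Y$, apply (11) to each term separately. The modulus is at most $C\beta^{m/2}(1+\sum_d2^{-d})$, and it is zero if every $k_d$ equals $k'$.

Summing the squares proves the lemma. ∎

The main constructive result can now be proved.

**Theorem 2.** Under Assumption 1, there are parameters $n_1,n_2,n_3,R$, depending only on $\mathcal G$, the drop rates and $\Omega$, such that for every fixed delay the algorithm of Section IV satisfies
$$J\le\Big(1+O\Big(\frac1{\log1/\sigma}\Big)\Big)J^*\qquad(\sigma\to0).$$
In particular, the number of scalars per packet, apart from the header, is independent of $\sigma$ and $\tau$.

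*Proof.* **Step 1: choice of parameters.** A gap is the maximum over $i\ne j$ of the time for a flood from $j$ to reach $i$, plus the time for a subsequent flood from $i$ to reach $j$. For each $i$, these two times are independent by the strong Markov property. By Lemma 2, each has tail at most $C(1+t)^N\rho^t$.

A tail bound of the form polynomial times $\rho^t$ is preserved under finite maxima and independent sums. Hence there is an integer $\kappa\ge3$ such that, for every source, two independent gaps $g,g'$ satisfy
$$\mathbb P(g\ge t)\le\mathbb P(g+g'\ge t)\le t^{\kappa-2}\rho^t\qquad(t\ge2).\tag{12}$$
Let $\chi<\infty$ be the largest value of $\mathbb E\rho^{-3g/4}$ over the sources. Set
$$R=\kappa+5,\qquad n_2=16(\kappa+1),\qquad n_3=(\kappa+1)R,$$
and take $n_1$ so large that
$$n_1\ge(C_0n_2)^2,\qquad \frac{n_1\log(1/\beta)}{4\log n_1}\ge\kappa+1,\qquad \chi^{1/n_1}\le\rho^{-1/4}.\tag{13}$$

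Fix $i,j$, and use the notation of (5). Once $i$ has heard from $j$, one has $k'=k_{ij}$. By (7), the quantity to be estimated is
$$\Delta=\hat r_{ij}-\sum_{l=1}^{k'}H_{K-l}\varepsilon(l).$$
Indeed, the innovations with $l\le0$ contribute at most $\sum_{t\ge K}H_t^2$, which tends to zero. The contribution of the event that $i$ has not heard from $j$ also tends to zero.

Let $m_0\le m$ be the last complete message, so that $b=t_{m_0}$. The later messages did not exhaust the innovations. Also, message $m+2$ is created only after agent $i$ holds message $m+1$. Therefore
$$t_{m_0+a}-b>n_1a\quad(1\le a\le m-m_0),\qquad g_{m+1}+g_{m+2}>k-t_m.\tag{14}$$
Given that a fixed time $b$ is a creation time, the subsequent gaps are independent copies of $g$.

**Step 2: case (A).** By (14), the event $k-b=y$ implies that $k-y$ is a creation time and that the next $\lfloor y/n_1\rfloor+2$ gaps sum to more than $y$. By Markov's inequality and (13), its probability is at most
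$$\chi^{y/n_1+2}\rho^{3y/4}\le\chi^2\rho^{y/2}.$$
Case (A) thus has probability at most $C\rho^{W/2}=C\sigma^2$. In this case $\mathbb E[\Delta^2\mid\theta]\le\sum_tH_t^2\le C$, so its contribution to $\mathbb E\Delta^2$ is $O(\sigma^2)$.

**Step 3: cases (B) and (C).** It is claimed that in both cases
$$\mathbb E[\Delta^2\mid\theta]\le C\sigma^{2\gamma}\,W^{-R}\,\rho^{-(k-b)}e^{-\kappa\Gamma}.\tag{15}$$
The drops are independent of the innovations, so Lemma 4 can be applied conditionally on $\theta$. The factor $\rho^{-\tau-1}$ is absorbed in $C$.

In case (B), $n_3\le W/(4C_0)$ for small $\sigma$, and the term $\beta^Y$ is absent. Moreover,
$$(C_0n_3/W)^{n_3}=CW^{-(\kappa+1)R}\le CW^{-R}e^{-\kappa\Gamma},$$
which gives (15).

In case (C), let $\nu=\lfloor\log_2\Gamma\rfloor-1$. Since $R\ge8$, one has $2^{\nu+1}\le\Gamma$ and $2^\nu>\Gamma/4\ge2\log W$. After message $m_0$, the cost rises from $0$ to $\Gamma$ in increments of at most $\log W$. Level $\nu$ therefore contains some number $M\ge1$ of messages, and their increments sum to at least $2^\nu-\log W\ge\Gamma/8$. Their gaps sum to at most $W$, so concavity of the logarithm gives
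$$M\log(W/M)\ge\Gamma/8 .$$
Here $D=n_2M$, and $W/M>n_1$ by (14). By (13), $C_0D/W\le(M/W)^{1/2}\le\frac14$. Thus Lemma 4 applies, and
$$(C_0D/W)^D\le\exp\big(-\tfrac12n_2M\log(W/M)\big)\le e^{-(\kappa+1)\Gamma}.$$

Let $m_0+a$ be the first message of level $\nu$. Then $Y=t_{m_0+a}-b>n_1a$. Using concavity again, and the fact that $(\log y)/y$ decreases for $y\ge3$,
$$\frac\Gamma4<\Gamma_{m_0+a}\le a\log\frac Ya\le Y\,\frac{\log n_1}{n_1}.$$
By (13), $\beta^Y\le e^{-(\kappa+1)\Gamma}$. Since $e^{-\Gamma}\le W^{-R}$ in case (C), (15) follows.

**Step 4: averaging over the drops.** The random factor in (15) splits as
$$\rho^{-(k-b)}e^{-\kappa\Gamma}=\rho^{-(k-t_m)}\prod_{l=m_0+1}^m\rho^{-g_l}g_l^{-\kappa}.$$
Sum over the at most $W+1$ values of $b$, over $a=m-m_0\ge0$, and over the $a$ gaps. By (12), each gap contributes a factor of at most
$$\sum_{t\ge2}\mathbb P(g=t)\,\rho^{-t}t^{-\kappa}\le\sum_{t\ge2}t^{-2}<\tfrac23 .$$
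These choices determine $y=k-t_m\le W$. By (14) and (12), the remaining factor is at most $\rho^{-y}\,\mathbb P(g+g'>y)\le(W+1)^{\kappa-2}$. Hence
$$\mathbb E\big[\rho^{-(k-b)}e^{-\kappa\Gamma};\ k-b\le W\big]\le3(W+1)^{\kappa-1}.$$

Together with Step 2 and $R=\kappa+5$, this gives $\limsup_k\mathbb E\Delta^2\le C\sigma^{2\gamma}\Lambda^{-6}$. By (7), $J-J^*$ obeys the same bound. Theorem 1 gives $J^*\ge c\,\sigma^{2\gamma}\Lambda^{-1/2}$, which completes the proof. ∎

The algorithm adapts its coefficients to the observed drops. The last theorem shows what is lost by an architecture that does not.

**Theorem 3.** Under Assumption 1, every drop-blind algorithm with $n$ stages satisfies:

(i) $J\ge c\,\sigma^{2\gamma(\bar\rho)}(\log1/\sigma)^{-1/2}$ for small $\sigma$, where $c$ is independent of $n$ and of the algorithm;

(ii) $J\ge\dfrac{\Omega f_0}{\pi N^2}\,\rho^{\pi n/\Omega}$ for every $\sigma$.

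Part (ii) remains true if the affine rules of agent $i$ may use the entire trajectories of $s_i,w_i,\vartheta_i$, and hence of $v_i$, in advance.

*Proof.* (i) Let $S$ attain $\bar\rho$. Given $i$, choose $j$ on the other side of $\partial S$, and let $0\le l\le k$. Let $X(\theta)$ be the coefficient of $\varepsilon_j(l)$ in $x_i(K)-\bar r(K)$, given the drops.

By induction on time in Definition 1, $X$ depends only on the vectors $\theta(l),\dots,\theta(k)$, and it is affine in each of them. If all edges of $\partial S$ fail in all these steps, then $\varepsilon_j(l)$ does not affect $x_i(K)$, so $X=-H_{K-l}/N$.

Fix the drops outside $\partial S$. For one step, the functions $1$ and $(\theta_e-q_e)/\sqrt{p_eq_e}$, $e\in\partial S$, form an orthonormal basis of the affine functions. Their squares at $\theta=0$ sum to $1/\bar\rho$. Expanding $X$ in products of these functions and applying the Cauchy–Schwarz inequality gives
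$$\mathbb EX^2\ge\bar\rho^{\,k-l+1}H_{K-l}^2/N^2 .$$
Sum over $l$ by Bessel's inequality, and let $k\to\infty$. This yields
$$J\ge N^{-2}\bar\rho^{-\tau}\sum_{t>\tau}\bar\rho^{\,t}H_t^2 .$$
Lemma 3, with $\bar\rho$ in the role of $\rho$, proves (i).

(ii) The proof combines the second-moment equivalence of erasures and additive noise [10] with a cut-set argument as in [11]. Write
$$y_e(k)=q_e\delta_e(k)+\eta_e(k),\qquad \eta_e(k)=(\theta_e(k)-q_e)\delta_e(k).$$
The vectors $\eta_e(k)$ are centered, and they are uncorrelated with one another and with all $s_i,w_i,\vartheta_i$. Their covariances are $p_eq_e\,\mathbb E[\delta_e(k)\delta_e(k)^{\mathrm T}]$.

Every signal of the algorithm is a deterministic affine function of these variables. Replace the $\eta_e(k)$ by independent Gaussian vectors with the same covariances. No first or second moment changes. In the new system,
$$I(\delta_e(k);y_e(k))\le\frac n2\log\Big(1+\frac{q_e}{p_e}\Big)=\frac n2\log\frac1{p_e}.$$

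Let $S$ be critical. Given $i$, choose $j$ on the other side of $\partial S$. Let $Z$ consist of all the primitive random sequences except $s_j$ and the $\eta_e$ with $e\in\partial S$. Then $Z$ is independent of $s_j$.

Fix a horizon $T$, and let $\mathbf y$ collect the $y_e(k)$ with $e\in\partial S$ and $k<T$. Each $\eta_e(k)$ on the cut is independent of $s_j$, of $Z$, of the earlier outputs and of the current $\delta$'s. The chain rule therefore gives
$$I(s_j;\mathbf y,Z)\le\sum_{k<T}\sum_{e\in\partial S}I(\delta_e(k);y_e(k))\le\frac{nT}2\log\frac1\rho .$$

For $k<T$, the variable
$$Nx_i(k)-\sum_{a\ne j}r_a(k)-w_j(k-1)$$
is a function of $(\mathbf y,Z)$. It estimates $s_j(k)$ with error $N(x_i(k)-\bar r(k))$. Let $0<f'<f_0$. By (F2), the covariance matrix of $(s_j(k))_{0\le k<T}$ has $m=(\Omega/\pi+o(1))T$ eigenvalues above $f'$. Applying (F3) to the corresponding components gives
$$N^2\sum_{k<T}\mathbb E|x_i(k)-\bar r(k)|^2\ge mf'\rho^{nT/m}.$$
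Average over $i$, divide by $T$, and let $T\to\infty$ and then $f'\to f_0$. ∎

By part (ii), which applies to the algorithm of [1] as it stands, a drop-blind algorithm needs at least a constant times $\log(1/\delta)$ stages to reach error $\delta$ on these references. The trade-off described in [1] is therefore unavoidable for that architecture, while Theorem 2 avoids it. By part (i), on a bridgeless graph no number of stages lets a drop-blind algorithm reach the optimal exponent from the measurements, because $\gamma(\bar\rho)<\gamma(\rho)$.

## VI. Numerical Example

The formulas are evaluated for four agents with $p_e=1/2$ and $\Omega=\pi/2$, for which $\gamma(x)=\frac12-\frac2\pi\arctan\sqrt x$. The path is the network used in [1]. Without drops, the exponent of $\sigma$ would be $1$ in every row.

| Graph | $\rho$ | $\ell$ | Order of $J^*$ | $\bar\rho$ | Drop-blind exponent at most |
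|---|---|---|---|---|---|
| Path | $1/2$ | 3 | $\sigma^{0.216}\Lambda^{3/2}$ | $1/2$ | $0.216$ |
| Cycle | $1/4$ | 3 | $\sigma^{0.410}\Lambda^{3/2}$ | $1/3$ | $0.333$ |
| Complete | $1/8$ | 2 | $\sigma^{0.567}\Lambda^{1/2}$ | $1/4$ | $0.410$ |

The exponents are rounded. On the path, the delay $\tau=5$ used in [1] multiplies the optimal error by $32$ asymptotically. Rare drops also matter, since $\gamma$ depends on $\sqrt\rho$. A drop rate of one percent on the path lowers the exponent from $1$ to about $0.873$.

## VII. Conclusion

For independent band-limited Gaussian references that are observed in small white noise, over a network with independent link drops, the following has been shown.

- The least mean-square tracking error has order $\sigma^{2\gamma(\rho)}(\log1/\sigma)^{\ell-3/2}$. The exponent is set by the bandwidth and by the least reliable cut, and the delay contributes the factor $\rho^{-\tau}$.
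- A linear algorithm with time stamps and acknowledgments attains this error within a factor $1+o(1)$, using a fixed number of scalars per packet.
- Drop-blind cascades have an error floor for every fixed number of stages. On bridgeless graphs, they have a worse exponent for any number of stages.

The algorithm uses agent identities, a common clock, known statistics and unrestricted local memory. Its packet dimension grows with the network and has not been optimized. The least packet dimension that attains the limit, and the exact exponent of drop-blind algorithms, are not determined here.
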